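# ERROR BOUNDS FOR DEGENERATE CONE INCLUSION PROBLEMS BEYOND 2-REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an inclusion $g(x)\in K$ with $K$ closed and convex, two-sided estimates of the distance to the solution set are proved under conditions that allow both Robinson's constraint qualification and 2-regularity to fail. In Banach spaces, a sufficient condition extends the error bound theorem of He and Sun. In Hilbert spaces, we characterize the second-order Taylor polynomials that force a square-root error bound for every $C^2$ mapping sharing them. In finite dimensions with $K$ polyhedral, the characterization is a Morse index inequality at the reference point. When it fails, some $C^\infty$ mapping with the same Taylor polynomial has no Hölder error bound.

**Key words.** cone inclusion problems, error bounds, 2-regularity, Morse index, tangent cones.

## 1. Introduction.

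Let $X$ and $\mathbb E$ be real Banach spaces, $K\subset\mathbb E$ a closed convex set, and $g$ a smooth mapping from an open subset of $X$ to $\mathbb E$. We consider the problem

$$\text{find } x \text{ such that } g(x)\in K. \tag{1.1}$$

Its solution set is denoted by $M$, and the reference solution is placed at the origin. Put $A=g'(0)$ and $\phi(x)=\operatorname{dist}(g(x),K)$. We seek residuals $\varrho$ for which

$$\operatorname{dist}(x,M)\le c\,\varrho(x)\quad\text{for all } x \text{ near } 0. \tag{1.2}$$

Under Robinson's constraint qualification one may take $\varrho=\phi$ [15]. Izmailov and Solodov [11] treated degenerate equations under 2-regularity. He and Sun [8, Theorem 3.3] extended their result to a cone $K$, with the residual

$$e_0(x)=\operatorname{dist}(Qg(x),K)+\frac{\|Pg(x)\|}{\|x\|}. \tag{1.3}$$

Here $Q$ projects onto the closed span of $AX$ and $K$, and $P=I-Q$. They assume that $K$ is localizable at $g(0)$ and that certain convex processes are uniformly surjective.

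Arutyunov, Avakov and Izmailov [2] developed 2-regularity with respect to a general convex set. Gfrerer [7] gave dual conditions for the estimate $\operatorname{dist}(x,M)\le c\,\phi(x)/\|x\|$, which is his metric pseudo-subregularity of order 2. This line is continued in [5, 10]. These conditions work by excluding certain singular multipliers.

Our aim is to determine what happens when such multipliers are present. The residual (1.3) may then fail, and we replace it by

$$r(x)=\inf_{\xi\in X}\Big\{\|\xi\|+\operatorname{dist}\big(g(x)+g'(x)\xi,K\big)^{1/2}\Big\}. \tag{1.4}$$

This residual needs no projectors and is at most $\phi(x)^{1/2}$. When $g'$ is Lipschitzian, it is also at most a multiple of $\operatorname{dist}(x,M)$. Thus, whenever (1.2) holds with $\varrho=r$, no residual is better by more than a constant factor. We prove three results.

1. In Banach spaces, (1.2) holds with $\varrho=r$ if singular multipliers are absent, or if $g$ is $C^2$ and they admit suitable directions of negative curvature (Theorem 3.1). The first case contains the theorem of He and Sun, without localizability (Proposition 3.3).
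2. In Hilbert spaces, for any closed convex $K$, we give a necessary and sufficient condition on a second-order Taylor polynomial for this bound to hold for all $C^2$ mappings having that polynomial. If the condition fails, these mappings have no common error bound of the form $c\,\omega(\phi(x))$ with $\omega(0+)=0$ (Theorem 3.5).
3. In finite dimensions with $K$ polyhedral, the condition is an index inequality involving only $g'(0)$, $g''(0)$ and the faces of the tangent cone to $K$. If it fails, no Hölder exponent serves even for all real-analytic mappings with the given polynomial (Theorem 4.4).

The necessity statements concern the class of mappings with a given Taylor polynomial, not an individual mapping.

Several ideas come from other work. Comparing a Morse index with a corank is the basis of Agrachev's second-order open mapping theorem [1, Chapter 20]; see [13] for a quantitative form, and [3, 4] for other square-root estimates at abnormal points. In our condition the comparison is made separately in each singular direction, with the corank that remains after differentiating in that direction. Example 4.1 satisfies it, although it satisfies neither 2-regularity nor Agrachev's condition. Second-order arguments for error bounds of scalar functions appear in [9]. Asking which properties a Taylor polynomial determines, and proving necessity by perturbing along a sequence, follows the theory of sufficiency of jets [6, 12].

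Section 2 contains preliminaries. Section 3 treats general convex sets, Section 4 derives the index conditions, and Section 5 gives tangency formulas.

## 2. Preliminaries.

Throughout, $g(0)\in K$, and $g'$ is Lipschitzian near $0$ with a constant $\ell\ge1$. The closed unit ball is $\mathbb B$, the support function of $K$ is $\sigma_K$, and its normal cone at $y$ is $N_K(y)$. We write $T$ for the tangent cone to $K$ at $g(0)$, and $L=\{v:K+\mathbb Rv=K\}$ for the lineality space. The letter $c$ denotes positive constants that may change from line to line. The notation $a\asymp b$ means that $a\le cb$ and $b\le ca$ on a punctured neighborhood of $0$.

Besides $r$, we use a projector-free form of (1.3):

$$e(x)=\inf_{\xi\in X}\Big\{\|\xi\|+\frac{\operatorname{dist}(g(x)+A\xi,K)}{\|x\|}\Big\},\qquad x\ne0 .$$

**LEMMA 2.1.** *Near $0$, both $r$ and $e$ are at most $c\operatorname{dist}(\cdot,M)$. Moreover, $r\asymp\operatorname{dist}(\cdot,M)$ if and only if*

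$$\operatorname{dist}(x,M)\le c\,\phi(x)^{1/2}\quad\text{near }0, \tag{2.1}$$

*and $e\asymp\operatorname{dist}(\cdot,M)$ if and only if*

$$\operatorname{dist}(x,M)\le c\,\phi(x)/\|x\|\quad\text{near }0,\ x\neq 0. \tag{2.2}$$

*Proof.* For small $x$ and $\|\xi\|\le\|x\|$,

$$\|g(x+\xi)-g(x)-g'(x)\xi\|\le\tfrac\ell2\|\xi\|^2,\qquad \|g(x+\xi)-g(x)-A\xi\|\le2\ell\|x\|\,\|\xi\|. \tag{2.3}$$

Since $0\in M$, the distance from $x$ to $M$ is the infimum of $\|\xi\|$ over those $\|\xi\|\le\|x\|$ with $x+\xi\in M$. This gives the first assertion. The "only if" statements follow by taking $\xi=0$.

For the converses, let $\xi$ be arbitrary. If $\|\xi\|\ge\|x\|/2$, then $\operatorname{dist}(x,M)\le2\|\xi\|$. Otherwise (2.3) gives

$$\phi(x+\xi)^{1/2}\le\operatorname{dist}(g(x)+g'(x)\xi,K)^{1/2}+\sqrt{\ell}\,\|\xi\|,$$

$$\frac{\phi(x+\xi)}{\|x+\xi\|}\le\frac{2\operatorname{dist}(g(x)+A\xi,K)}{\|x\|}+4\ell\|\xi\| .$$

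Apply (2.1) or (2.2) at $x+\xi$, use $\operatorname{dist}(x,M)\le\|\xi\|+\operatorname{dist}(x+\xi,M)$, and take the infimum over $\xi$. □

We also need the following case of Stegall's variational principle [17].

**LEMMA 2.2.** *Let $\psi$ be a real-valued function that is lower semicontinuous and bounded below on a closed ball of a Hilbert space. For every $\varepsilon>0$ there is $p$ with $\|p\|\le\varepsilon$ such that $\psi+\langle p,\cdot\rangle$ attains its minimum on that ball.*

## 3. The general case.

For small $\nu>0$, define the nearly feasible points and their nearly singular multipliers by

$$U_\nu=\{x:\|x\|\le\nu,\ 0<\phi(x)\le\nu\|x\|^2\},$$

$$\Lambda_\nu(x)=\{\lambda\in\mathbb E^*:\|\lambda\|=1,\ \langle\lambda,g(x)\rangle>\sigma_K(\lambda),\ \|g'(x)^*\lambda\|\le\nu\|x\|\}.$$

**THEOREM 3.1.** *Let $X$ and $\mathbb E$ be Banach spaces and let $K$ be closed and convex.*

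(i) *If, for some $\nu>0$, $\Lambda_\nu(x)$ is empty for every $x\in U_\nu$, then $\operatorname{dist}(\cdot,M)\asymp r\asymp e$.*

(ii) *Let $g$ be $C^2$ and $B=g''(0)$. Suppose there is $\nu>0$ such that, for every $x\in U_\nu$ and every unit $v\in\mathbb E$, some $\xi\in\mathbb B$ satisfies $g'(x)\xi\in\mathbb Rv+L$ and*

$$\langle\lambda,B(\xi,\xi)\rangle\le-\nu\quad\text{for all }\lambda\in\Lambda_\nu(x)\text{ with }\langle\lambda,v\rangle\ge1-\nu. \tag{3.1}$$

*Then $\operatorname{dist}(\cdot,M)\asymp r$.*

*Proof.* Both hypotheses persist when $\nu$ is decreased, so let $\nu<1$. Put

$$\tau=\frac{\nu}{8\ell},\qquad \theta=\frac{\tau\nu}{8},\qquad \nu_1=\Big(\frac{\theta}{4\ell}\Big)^2 .$$

Let $x$ be small, write $t=\|x\|$ and $\phi=\phi(x)$, and suppose $0<\phi\le\nu_1t^2$. We construct $x'$ with

$$\|x'-x\|\le2\sqrt\phi,\qquad\phi(x')\le(1-\theta)\phi. \tag{3.2}$$

Choose $y\in K$ with $\rho:=\|g(x)-y\|\le(1+\theta)\phi$, and put $v=(g(x)-y)/\rho$ and $s=\sqrt{\tau\phi}$. In case (ii), take $\xi$ from the hypothesis and put $b=\frac12s^2B(\xi,\xi)$. In case (i), take $\xi=0$ and $b=0$. After changing the sign of $\xi$ if necessary, $g'(x)\xi\in-\alpha v+L$ with $\alpha\ge0$; in case (i) take $\alpha=0$. Note that $\|b\|\le\ell s^2/2=\nu\phi/16$.

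If $s\alpha\ge\rho$, put $x'=x+(\rho/\alpha)\xi$. Then $g(x)+g'(x)(x'-x)\in y+L\subset K$. Hence $\phi(x')\le\nu\phi/16$, and (3.2) holds.

Suppose now that $\rho':=\rho-s\alpha>0$. Put

$$z=g(x)+sg'(x)\xi+b\in y+\rho'v+b+L .$$

We claim that some $w$ with $\|w\|\le\phi/t$ satisfies $\operatorname{dist}(z+g'(x)w,K)\le(1-2\theta)\phi$.

If not, separate the convex set $K-(\phi/t)g'(x)\mathbb B$ from the open ball of radius $(1-2\theta)\phi$ about $z$. This gives a unit $\lambda$ with $\sigma_K(\lambda)<\infty$, hence vanishing on $L$, such that

$$\rho'\langle\lambda,v\rangle+\langle\lambda,b\rangle-\Delta-\frac\phi t\|g'(x)^*\lambda\|\ge(1-2\theta)\phi, \tag{3.3}$$

where $\Delta=\sigma_K(\lambda)-\langle\lambda,y\rangle\ge0$. Therefore

$$\rho'\langle\lambda,v\rangle-\Delta-\frac\phi t\|g'(x)^*\lambda\|\ge\Big(1-\frac\nu4\Big)\phi,\qquad\text{while}\quad\rho'\le\rho\le\Big(1+\frac\nu4\Big)\phi .$$

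It follows that $\langle\lambda,v\rangle\ge1-\nu$, that $\|g'(x)^*\lambda\|\le\nu t$, and that

$$\langle\lambda,g(x)\rangle-\sigma_K(\lambda)=\rho\langle\lambda,v\rangle-\Delta>0 .$$

Thus $\lambda\in\Lambda_\nu(x)$, which is impossible in case (i). In case (ii), (3.1) gives $\langle\lambda,b\rangle\le-4\theta\phi$. The left side of (3.3) is then at most $(1-3\theta)\phi$, again a contradiction. This proves the claim.

Put $x'=x+s\xi+w$. We have $\|w\|\le\sqrt{\nu_1\phi}$, so $\|x'-x\|\le2\sqrt\phi$ and

$$\|g(x')-g(x+s\xi)-g'(x)w\|\le\ell(s+\|w\|)\|w\|\le\theta\phi/2 .$$

Also $\|g(x+s\xi)-z\|\le\theta\phi/2$ for small $x$. In case (i) the left side is zero, and in case (ii) this follows from the continuity of $g''$ at $0$. Hence (3.2) holds.

If $\phi(x)>\nu_1\|x\|^2$, take $x'=0$, so that $\|x'-x\|\le\sqrt{\phi(x)/\nu_1}$. Starting at a sufficiently small $x_0$, iterate $x_{k+1}=x_k'$, stopping if $\phi(x_k)=0$. The $k$th step has length at most $c(1-\theta)^{k/2}\phi(x_0)^{1/2}$. The iterates therefore stay in the required neighborhood and converge to a point of $M$. This proves (2.1).

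In case (i), the step constructed for (3.2) has length at most $\phi(x)/\|x\|$. Let $t_0=\|x_0\|$ and suppose $\phi(x_0)\le\theta\nu_1t_0^2/4$. By induction, $\|x_k-x_0\|\le t_0/2$, $\phi(x_k)\le\nu_1\|x_k\|^2$, and the $k$th step has length at most $2(1-\theta)^k\phi(x_0)/t_0$. Thus $\operatorname{dist}(x_0,M)\le2\phi(x_0)/(\theta t_0)$. For the remaining $x_0$,

$$\operatorname{dist}(x_0,M)\le t_0\le\frac{4\phi(x_0)}{\theta\nu_1t_0}.$$

This proves (2.2), and Lemma 2.1 completes the proof. □

**COROLLARY 3.2.** *Let $X$ be a Banach space, $\mathbb E=\mathbb R^m$ with the Euclidean norm, and $g$ be $C^2$ with $B=g''(0)$. Suppose there is $\nu>0$ such that, for all $x\in U_\nu$ and $\lambda\in\Lambda_\nu(x)$, the inequality $\langle\lambda,B(\xi,\xi)\rangle\le-\nu\|\xi\|^2$ holds on some subspace of dimension $m-\dim L$. Then $\operatorname{dist}(\cdot,M)\asymp r$.*

*Proof.* Choose $0<\nu'<\min\{1,\nu/2\}$ with $2\sqrt{2\nu'}\,\|B\|\le\nu/2$. Let $x\in U_{\nu'}$ and let $v$ be a unit vector. If no $\lambda\in\Lambda_{\nu'}(x)$ has $\langle\lambda,v\rangle\ge1-\nu'$, take $\xi=0$.

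Otherwise fix one such multiplier $\lambda_0$. It annihilates $L$, so $v\notin L$, and $\mathbb Rv+L$ has codimension $m-\dim L-1$. The subspace associated with $\lambda_0$ therefore contains a unit $\xi$ with $g'(x)\xi\in\mathbb Rv+L$. Every other such multiplier is within $2\sqrt{2\nu'}$ of $\lambda_0$, so (3.1) holds with $\nu'$. □

We next recover [8, Theorem 3.3]. Let $K$ be a cone, let $Y$ be the closed span of $AX$ and $K$, let $Q$ be a bounded projector onto $Y$, and put $P=I-Q$. Assume that

$$Pg'(x)=H(x)+o(\|x\|),\qquad H(x):=(Pg')'(0;x). \tag{3.4}$$

This is the form of directional differentiability on which [8, Lemmas 2.4 and 2.5] rest. It follows from ordinary directional differentiability when $\dim X<\infty$.

Call a unit vector $h$ *$\nu_0$-critical* if $\operatorname{dist}(Ah,T)\le\nu_0$ and $\|H(h)h\|\le\nu_0$. The surjectivity hypothesis of [8] says that, for some $\nu_0,C>0$, every $\nu_0$-critical $h$ and every $y\in\mathbb E$ admit $\xi$ with

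$$\|\xi\|\le C\|y\|,\qquad A\xi+H(h)\xi-y\in K. \tag{3.5}$$

**PROPOSITION 3.3.** *Under (3.4) and (3.5), the hypothesis of Theorem 3.1(i) holds, and $e\le c\,e_0$ near $0$. In particular, (1.2) holds with $\varrho=e_0$, whether or not $K$ is localizable.*

*Proof.* Write $t=\|x\|$ and $h=x/t$. We have $Qg(x)=g(0)+Ax+O(t^2)$ and $Pg(x)=\frac12H(x)x+o(t^2)$. Since $K-g(0)\subset T$,

$$\operatorname{dist}(Ah,T)+\|H(h)h\|\le2e_0(x)/t+o(1).$$

Hence there is $\beta>0$ such that $h$ is $\nu_0$-critical whenever $x$ is small and $e_0(x)\le\beta t$. If $e_0(x)>\beta t$, then $e(x)\le ct\le c\,e_0(x)$ by Lemma 2.1.

Let $h$ be $\nu_0$-critical. Applying $Q$ and $P$ to (3.5) gives two facts:

(a) for $y\in Y$, there is $\xi$ with $\|\xi\|\le C\|y\|$ and $A\xi-y\in K$;

(b) for $y\in\mathbb E$, there is $\xi$ with $\|\xi\|\le C\|Py\|$, $A\xi\in K$ and $H(h)\xi=Py$.

Use (a) with $y=k-Qg(x)$, where $k\in K$. Then $Qg(x)+A\xi\in K$, so $e(x)\le C\|k-Qg(x)\|+\|Pg(x)\|/t$. Thus $e\le c\,e_0$.

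Finally, suppose $x\in U_\nu$ and $\lambda\in\Lambda_\nu(x)$, with $\nu$ small. Then $e_0(x)\le\|Q\|\nu t^2+\|P\|\nu t\le\beta t$, so (a) and (b) apply. We have $\lambda\le0$ on $K$ and $\|A^*\lambda\|\le(\nu+\ell)t$, so (a) yields $\|Q^*\lambda\|=O(t)$. Choose a unit $y$ with $\langle\lambda,y\rangle\le-1/2$, and take $\xi$ from (b). Then

$$\langle\lambda,g'(x)\xi\rangle=\langle\lambda,A\xi\rangle+\langle Q^*\lambda,(g'(x)-A)\xi\rangle+t\langle\lambda,Py\rangle+o(t)\le-t/2+o(t).$$

For small $\nu$, this contradicts $|\langle\lambda,g'(x)\xi\rangle|\le\nu C\|P\|t$. □

**REMARK 3.1.** In the form (2.2), Theorem 3.1(i) is a criterion of the kind established in [7]. It is included because the same proof gives it and because it links our results to [8]. The advance lies in admitting nonempty sets $\Lambda_\nu(x)$.

In Hilbert spaces we can identify exactly what second-order information guarantees. Fix

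$$j(x)=\bar y+Ax+\tfrac12B(x,x),$$

where $\bar y\in K$, $A$ is bounded and linear, and $B$ is bounded, bilinear and symmetric. Let $\mathcal J$ be the class of $C^2$ mappings defined near $0$ whose second-order Taylor polynomial at $0$ is $j$.

Let $y\in K$, let $\lambda\in N_K(y)$ be a unit vector, and let $D:X\to\mathbb E$ be bounded and linear. Call $(\xi,z)\in X\times K$ *$\varepsilon$-admissible* if $0<\|\xi\|\le\varepsilon$ and $\|z-y-D\xi\|\le\varepsilon\|\xi\|$. With $\inf\emptyset=+\infty$, put

$$\kappa(y,\lambda,D)=\lim_{\varepsilon\downarrow0}\ \inf_{(\xi,z)\ \varepsilon\text{-admissible}}\frac{\langle\lambda,B(\xi,\xi)\rangle+2\langle\lambda,y-z\rangle}{\|\xi\|^2}. \tag{3.6}$$

The second term of the numerator measures the curvature of $K$, as in the second subderivative of its indicator function [16, Chapter 13].

**DEFINITION 3.4.** *An* obstruction *for $(j,K)$ is a sequence $(x_k,y_k,\lambda_k,D_k)$ with $0<t_k:=\|x_k\|\to0$, $y_k\in K$, $\lambda_k\in N_K(y_k)$ and $\|\lambda_k\|=1$, such that*

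$$y_k-j(x_k)=o(t_k^2),\qquad D_k-j'(x_k)=o(t_k),\qquad D_k^*\lambda_k=0,\qquad\liminf_k\kappa(y_k,\lambda_k,D_k)\ge0 .$$

**THEOREM 3.5.** *Let $X$ and $\mathbb E$ be Hilbert spaces and let $K$ be closed and convex. The following are equivalent.*

(a) *There is no obstruction for $(j,K)$.*

(b) *Every $g\in\mathcal J$ satisfies $\operatorname{dist}(\cdot,M)\asymp r$.*

(c) *There is $\omega:[0,\infty)\to[0,\infty)$, with $\omega(s)\to0$ as $s\downarrow0$, such that every $g\in\mathcal J$ satisfies $\operatorname{dist}(x,M)\le c\,\omega(\phi(x))$ near $0$.*

*The constants and neighborhoods may depend on $g$.*

*Proof.* (a)⇒(b). Suppose some $g\in\mathcal J$ violates (2.1). Then there are $u_k\to0$ with $\phi(u_k)<k^{-4}\rho_k^2$, where $\rho_k=\operatorname{dist}(u_k,M)\le\|u_k\|$. By Lemma 2.2, there are $p_k$ with $\|p_k\|\le k^{-4}\rho_k$ and a minimizer $x_k$ of

$$\phi(x)+k^{-2}\|x-u_k\|^2+\langle p_k,x-u_k\rangle$$

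over $\|x-u_k\|\le\rho_k/2$. Comparison with $u_k$ gives

$$\phi(x_k)+k^{-2}\|x_k-u_k\|^2\le2k^{-4}\rho_k^2 .$$

For $k\ge3$, the point $x_k$ is therefore interior to the ball. Moreover, $x_k\notin M$, $\rho_k/2\le t_k:=\|x_k\|\to0$, and $\phi(x_k)=o(t_k^2)$.

Let $y_k$ be the projection of $g(x_k)$ onto $K$, and put

$$\lambda_k=\frac{g(x_k)-y_k}{\phi(x_k)},\qquad q_k=2k^{-2}(x_k-u_k)+p_k=o(t_k),\qquad D_k=g'(x_k)+\langle q_k,\cdot\rangle\lambda_k .$$

Then $\lambda_k\in N_K(y_k)$, and the first two relations of Definition 3.4 hold. Minimality gives, for small $\xi$ and all $z\in K$,

$$\|g(x_k+\xi)-z\|+\langle q_k,\xi\rangle+k^{-2}\|\xi\|^2\ge\phi(x_k). \tag{3.7}$$

Taking $z=y_k$ and differentiating at $\xi=0$ yields $g'(x_k)^*\lambda_k+q_k=0$, that is, $D_k^*\lambda_k=0$.

Fix $k$. Let $(\xi,z)$ be $\varepsilon$-admissible for $(y_k,D_k)$, and put $w=g(x_k+\xi)-g(x_k)-(z-y_k)$. The following estimates are uniform over such pairs as $\varepsilon\downarrow0$. We have $w=O(\|\xi\|)$. The component of $w$ orthogonal to $\lambda_k$ is $o(\|\xi\|)$, because $D_k\xi-g'(x_k)\xi$ is parallel to $\lambda_k$. Since $\phi(x_k)>0$,

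$$\|g(x_k+\xi)-z\|=\|\phi(x_k)\lambda_k+w\|=\phi(x_k)+\langle\lambda_k,w\rangle+o(\|\xi\|^2).$$

Insert this in (3.7) and expand $g$ to second order. The terms linear in $\xi$ cancel, leaving

$$\langle\lambda_k,g''(x_k)(\xi,\xi)\rangle+2\langle\lambda_k,y_k-z\rangle\ge-2k^{-2}\|\xi\|^2+o(\|\xi\|^2).$$

Hence $\kappa(y_k,\lambda_k,D_k)\ge-2k^{-2}-\|g''(x_k)-B\|$, and we have an obstruction. So (a) implies (2.1), and Lemma 2.1 gives (b).

(b)⇒(c). Take $\omega(s)=\sqrt s$.

(c)⇒(a). Suppose there is an obstruction, and let $\omega$ be given. Pass to a subsequence with $t_{k+1}\le t_k/4$. Choose positive $\varepsilon_k\to0$ with $\kappa(y_k,\lambda_k,D_k)>-\varepsilon_k$. For $\eta>0$, put

$$g_{k,\eta}(\xi)=y_k+D_k\xi+\tfrac12B(\xi,\xi)+(\varepsilon_k\|\xi\|^2+\eta)\lambda_k .$$

We claim that there is $\rho_k\in(0,t_k/4)$, independent of $\eta$, such that $g_{k,\eta}(\xi)\notin K$ whenever $\|\xi\|\le\rho_k$. Indeed, if $z=g_{k,\eta}(\xi)\in K$, then

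$$0\le2\langle\lambda_k,y_k-z\rangle=-\langle\lambda_k,B(\xi,\xi)\rangle-2\varepsilon_k\|\xi\|^2-2\eta .$$

Thus $\xi\ne0$ and $\|z-y_k-D_k\xi\|\le\|B\|\,\|\xi\|^2$, while the quotient in (3.6) is at most $-2\varepsilon_k$. For sufficiently small $\xi$, this contradicts $\kappa(y_k,\lambda_k,D_k)>-\varepsilon_k$.

Choose $\eta_k\in(0,t_k^3)$ with $\omega(\eta_k)\le\rho_k/k$. Let $\chi(x)$ be a smooth function of $\|x\|^2$ that equals $1$ for $\|x\|\le1/4$ and $0$ for $\|x\|\ge1/2$. Define

$$g(x)=j(x)+\sum_k\chi\Big(\frac{x-x_k}{t_k}\Big)\big[g_{k,\eta_k}(x-x_k)-j(x)\big].$$

The summands have disjoint supports. With $\xi=x-x_k$, the $k$th bracket is

$$y_k-j(x_k)+(D_k-j'(x_k))\xi+(\varepsilon_k\|\xi\|^2+\eta_k)\lambda_k .$$

The derivatives of order $i=0,1,2$ of the $k$th summand are therefore uniformly $o(t_k^{2-i})$. Hence $g\in\mathcal J$. But $\phi(x_k)=\eta_k$ and $\operatorname{dist}(x_k,M)\ge\rho_k$, so the bound in (c) fails for this $g$. □

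## 4. The refined cases.

In this section $X=\mathbb R^n$ and $\mathbb E=\mathbb R^m$ are Euclidean, and we replace Definition 3.4 by conditions at the reference point.

Write $B_h=B(h,\cdot)$. For a subspace $Z\subset X$, let $\operatorname{ind}(\lambda B|Z)$ be the number of negative eigenvalues of the form $\langle\lambda,B(\xi,\xi)\rangle$ on $Z$. Equivalently, it is the least codimension in $Z$ of a subspace on which the form is nonnegative. For a subspace $V\subset\mathbb E$, put

$$Z(V,h)=\{\xi:A\xi\in V,\ B_h\xi\in V+AX\},$$

$$\Gamma(V,h)=\{\gamma\in V^\perp:A^*\gamma=0,\ B_h^*\gamma\in A^*V^\perp\}.$$

**LEMMA 4.1.** $\dim\Gamma(V,h)=\dim Z(V,h)+m-n-\dim V$.

*Proof.* Let $X_0=A^{-1}V$ and $E_0=(V+AX)^\perp$. Then $X_0^\perp=A^*V^\perp$ and $\dim E_0-\dim X_0=m-n-\dim V$. The bilinear form $\langle\gamma,B_h\xi\rangle$ on $E_0\times X_0$ has left kernel $\Gamma(V,h)$ and right kernel $Z(V,h)$. These kernels have equal codimension. □

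**LEMMA 4.2.** *Let $(x_k,y_k,\lambda_k,D_k)$ be an obstruction with $x_k/t_k\to h$ and $\lambda_k\to\lambda$. Let $V$ be a subspace such that, for each $k$, $K$ contains a neighborhood of $y_k$ relative to $y_k+V$. Then*

$$A^*\lambda=0,\qquad -B_h^*\lambda=\lim_kA^*\lambda_k/t_k,\qquad\operatorname{ind}(\lambda B|Z(V,h))<\dim\Gamma(V,h).$$

*Proof.* The first two relations follow from $D_k=A+t_kB_h+o(t_k)$ and $D_k^*\lambda_k=0$.

Write $Z=Z(V,h)$ and $d=\dim\Gamma(V,h)$. The unit vector $\lambda_k$ annihilates both $V$ and $D_kX$. By Lemma 4.1, the subspace $Z_k=D_k^{-1}V$ therefore has dimension at least

$$p:=n-m+\dim V+1=\dim Z-d+1 .$$

If $p\le0$, then $\dim Z<d$ and we are done. Otherwise, along a subsequence, some $p$-dimensional subspaces of $Z_k$ converge to a $p$-dimensional subspace $W$.

Let unit vectors $\xi_k\in Z_k$ tend to $\xi\in W$. Then $A\xi\in V$ and

$$B_h\xi=\lim_k(D_k\xi_k-A\xi_k)/t_k\in V+AX,$$

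so $W\subset Z$. For small $s>0$, the pairs $(s\xi_k,\,y_k+sD_k\xi_k)$ are admissible in (3.6). Hence $\kappa(y_k,\lambda_k,D_k)\le\langle\lambda_k,B(\xi_k,\xi_k)\rangle$. In the limit, $\langle\lambda,B(\xi,\xi)\rangle\ge0$. Since $W$ has codimension $d-1$ in $Z$, the index is less than $d$. □

A polyhedron coincides near $\bar y$ with a translate of its tangent cone. By Lemma 2.1, the polyhedral case therefore reduces to a polyhedral cone $K$ with $\bar y=0$. For a face $F$ of such a cone, put $N_F=K^\circ\cap F^\perp$. This is the normal cone to $K$ at every relative interior point of $F$, and it spans $F^\perp$.

**DEFINITION 4.3.** *A face $F$ and unit vectors $h\in X$, $\lambda\in\mathbb E$ form a* singular triple *if*

$$Ah\in F,\quad B(h,h)\in F+AX,\qquad\lambda\in N_F,\quad A^*\lambda=0,\quad-B_h^*\lambda\in A^*N_F .$$

**THEOREM 4.4.** *Let $X=\mathbb R^n$, let $K\subset\mathbb R^m$ be a polyhedral convex cone, and let $\bar y=0$. The following are equivalent.*

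(a) *Every singular triple $(F,h,\lambda)$ satisfies, with $V=\operatorname{span}F$,*

$$\operatorname{ind}(\lambda B|Z(V,h))\ge\dim\Gamma(V,h). \tag{4.1}$$

(b) *Every $g\in\mathcal J$ satisfies $\operatorname{dist}(\cdot,M)\asymp r$, and hence (2.1).*

(c) *Every $C^\infty$ mapping $g\in\mathcal J$ satisfies $\operatorname{dist}(x,M)\le c\,\phi(x)^\alpha$ near $0$ for some $\alpha>0$, which may depend on $g$.*

(d) *There is $\alpha>0$ such that every real-analytic $g\in\mathcal J$ satisfies $\operatorname{dist}(x,M)\le c\,\phi(x)^\alpha$ near $0$.*

*Proof.* (a)⇒(b). Suppose there is an obstruction. Along a subsequence, $x_k/t_k\to h$, $\lambda_k\to\lambda$, and all $y_k$ lie in the relative interior of one face $F$. Then $\lambda_k\in N_F$, and

$$Ah=\lim_ky_k/t_k,\qquad\tfrac12B(h,h)=\lim_k(y_k-Ax_k)/t_k^2 .$$

The cones $F+AX$ and $A^*N_F$ are polyhedral, hence closed. Lemma 4.2 with $V=\operatorname{span}F$ now shows that $(F,h,\lambda)$ is a singular triple violating (4.1). So under (a) there is no obstruction, and Theorem 3.5 gives (b).

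Clearly (b) implies (c) and (d). To finish, let $(F,h,\lambda)$ be a singular triple violating (4.1). We construct mappings that contradict (c) and (d).

Write $Z=Z(V,h)$ and $\Gamma=\Gamma(V,h)$. Let $\pi$ and $P$ be the orthogonal projectors onto $V^\perp$ and $(V+AX)^\perp$, respectively.

*Step 1: curves of points and multipliers.* Choose $w$ with $f:=Aw+\frac12B(h,h)\in F$, and put $\beta=\langle h,w\rangle$. Replace $w$ by $w-\beta h$, so that $w\perp h$. For small $t>0$,

$$y(t):=tAh+t^2\big(Aw+\tfrac12B(h,h)\big)=(t-\beta t^2)Ah+t^2f\in F .$$

Choose $\mu\in N_F$ with $A^*\mu+B_h^*\lambda=0$. Choose $\mu_0$ with $\mu_0+(\mathbb B\cap V^\perp)\subset N_F$, and put $\lambda(t)=\lambda+t\mu+t^2\mu_0$. For $t>0$, we have $\lambda(t)\in V^\perp$ and

$$\langle\lambda(t),z\rangle\le-t^2\|\pi z\|\quad\text{for all }z\in K. \tag{4.2}$$

*Step 2: a curve of linear maps.* Since $\lambda\in\Gamma$, the space $\Gamma_0=\Gamma\cap\lambda^\perp$ has dimension $\dim\Gamma-1$. The failure of (4.1) provides a subspace $W\subset Z$, of codimension at most $\dim\Gamma_0$ in $Z$, on which $\langle\lambda,B(\xi,\xi)\rangle\ge0$. Choose a linear map $S:X\to\Gamma_0$ with $Z\cap\ker S=W$.

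Choose a linear map $\gamma\mapsto\mu_\gamma$ from $\Gamma_0$ to $V^\perp$ with $A^*\mu_\gamma+B_h^*\gamma=0$. Define $S_1:X\to\Gamma_0$ by

$$\langle\gamma,S_1u\rangle=\langle\gamma,Su\rangle-\langle\mu_\gamma,B_hu\rangle,\qquad\gamma\in\Gamma_0,$$

and put

$$A_t^0=A+tB_h+t^2S_1,\qquad A_tu=A^0_tu-\frac{\langle\lambda(t),A_t^0u\rangle}{\langle\lambda(t),\lambda\rangle}\,\lambda .$$

The operator $A_t$ is analytic in $t$ near $0$, and $A_t^*\lambda(t)=0$. Since $(A_t^0)^*\lambda(t)=O(t^2)$, the difference $A_t-A_t^0$ is $O(t^2)$, and its range lies in $\mathbb R\lambda$. Consequently, for unit $\gamma\in\Gamma_0$,

$$\begin{aligned}
\pi A_tu&=\pi Au+O(t\|u\|),\\
PA_tu&=tPB_hu+O(t^2\|u\|),\\
\langle\gamma+t\mu_\gamma,A_tu\rangle&=t^2\langle\gamma,Su\rangle+O(t^3\|u\|).
\end{aligned}$$

Each left side has norm at most $c\|\pi A_tu\|$. The subspace $W$ is the common kernel of $\pi A$, $PB_h$ and $S$. Hence, for small $t>0$,

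$$\operatorname{dist}(u,W)\le c\big(\|\pi Au\|+\|PB_hu\|+\|Su\|\big)\le c\big(t\|u\|+t^{-2}\|\pi A_tu\|\big). \tag{4.3}$$

*Step 3: the mapping.* Use the polynomial coordinates $t=\langle h,x\rangle$ and $u=x-th-t^2w\in h^\perp$. Define

$$g(x)=y(t)+A_tu+\tfrac12B(u,u)+\big(Rt\|u\|^2+\eta(t)\big)\lambda,$$

where $R>0$ will be chosen below. Here $\eta(t)$ is either $t^N$ with $N\ge3$, or $\exp(-1/t^2)$ extended by $\eta(0)=0$. The mapping is real-analytic in the first case and $C^\infty$ in the second. Expanding $j(th+t^2w+u)$ shows that $g(x)=j(x)+O(\|x\|^3)$, so $g\in\mathcal J$.

We claim that, for a suitable $R$, there is no solution with $t>0$ small and $\|u\|\le t^5$. Take $t$ so small that $Rt\le1$ and $\langle\lambda(t),\lambda\rangle\ge1/2$. The constants below are then independent of $R$. If $z=g(x)\in K$, then (4.2) gives

$$\tfrac12\langle\lambda(t),B(u,u)\rangle+\big(Rt\|u\|^2+\eta(t)\big)\langle\lambda(t),\lambda\rangle\le-t^2\|\pi z\|. \tag{4.4}$$

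Thus $\eta(t)\le c\|u\|^2$ and $\|\pi z\|\le ct^{-2}\|u\|^2$. Since $\pi y(t)=0$, the definition of $g$ yields $\|\pi A_tu\|\le ct^{-2}\|u\|^2$.

Now (4.3) and $\|u\|\le t^5$ give $\operatorname{dist}(u,W)\le ct\|u\|$. The form is nonnegative on $W$, and $\lambda(t)-\lambda=O(t)$. Hence

$$\langle\lambda(t),B(u,u)\rangle\ge-c_1t\|u\|^2,$$

with $c_1>0$ independent of $R$. For $R=c_1$, the left side of (4.4) is at least $\eta(t)/2>0$. This contradiction proves the claim.

The coordinates $(t,u)$ are locally Lipschitzian in $x$. At $x(t)=th+t^2w$ we therefore have, for small $t>0$,

$$\phi(x(t))\le\eta(t),\qquad\operatorname{dist}(x(t),M)\ge c\,t^5 .$$

The choice $\eta(t)=\exp(-1/t^2)$ contradicts (c). The choice $\eta(t)=t^N$ with $N\alpha>5$ contradicts (d). □

For nonpolyhedral cones, the same lemma gives a sufficient condition at the reference point. We do not claim that it is necessary.

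**COROLLARY 4.5.** *Let $K\subset\mathbb R^m$ be any closed convex cone and let $\bar y\in K$. Suppose that (4.1) holds with $V=L$ for all unit vectors $h,\lambda$ such that*

$$Ah\in T,\quad B(h,h)\in\operatorname{cl}(T+AX),\qquad\lambda\in T^\circ,\quad A^*\lambda=0,\quad-B_h^*\lambda\in\operatorname{cl}(A^*K^\circ).$$

*Then every $g\in\mathcal J$ satisfies $\operatorname{dist}(\cdot,M)\asymp r$.*

*Proof.* Along an obstruction, $y_k-\bar y\in T$ and $\lambda_k\in K^\circ$. Any cluster point of $(\lambda_k)$ lies in $N_K(\bar y)=T^\circ$. Pass to the limit as in the proof of (a)⇒(b) above, and apply Lemma 4.2 with $V=L$. This contradicts the hypothesis, so Theorem 3.5 applies. □

**REMARK 4.1.** Let $K=\{0\}$, and let $P$ be the orthogonal projector onto $(AX)^\perp$. Then $Z(\{0\},h)$ is the kernel of the operator $G(h)=A+PB_h$ of [8, 11], and $\dim\Gamma(\{0\},h)$ is its corank. The 2-regularity assumption requires this corank to vanish whenever $h\neq0$, $Ah=0$ and $PB(h,h)=0$. Theorem 4.4 permits any corank that does not exceed the index of the corresponding multipliers.

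**REMARK 4.2.** For one inequality $g(x)\le0$ with $g(0)=0$ and $\nabla g(0)=0$, condition (a) says that $\nabla^2g(0)$ is positive definite or has a negative eigenvalue. The corresponding result [8, Corollary 4.9] requires a nonsingular Hessian.

**REMARK 4.3.** Each analytic system of equations and inequalities has a Hölder error bound with some exponent [14]. By Theorem 4.4, its second-order Taylor polynomial guarantees either the exponent $1/2$ or no positive exponent.

**EXAMPLE 4.1.** Let $x=(a,b)\in\mathbb R^m\times\mathbb R^m$, and consider the $C^2$ systems

$$g_i(x)=a_ib_i+o(\|x\|^2)=0,\qquad i=1,\dots,m .$$

Here $A=0$ and $F=\{0\}$. For a unit $h=(a,b)$ with all $a_ib_i=0$, put $I=\{i:a_i=b_i=0\}$. The set $I$ can be any proper subset of $\{1,\dots,m\}$. The space $\Gamma$ consists of the vectors supported in $I$. For $\lambda\in\Gamma$, the index on $Z$ is the number of nonzero components of $\lambda$. Hence condition (a) holds exactly when $m\le2$.

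For $m=2$, all these systems satisfy $\operatorname{dist}(\cdot,M)\asymp r$. None is 2-regular, since singular triples exist. Agrachev's condition at the origin also fails, because $\lambda=(1,0)$ has index $1$ and the corank is $2$. For the unperturbed system, the point $a=(s,t)$, $b=(s,0)$ with $0<s<t$ has distance $s$ from $M$, whereas $e_0\le s^2/t$. So the residual (1.3) cannot be retained.

For $m=3$ and $N\ge3$, take

$$g(x)=\big(a_1b_1+a_3(a_2^2+b_2^2)+a_3^N,\ \ a_2b_2+a_3^2(a_1-b_1),\ \ a_3b_3\big).$$

If $g(x)=0$, $a_3>0$ and $\rho=a_2^2+b_2^2$, then

$$a_3\rho<-a_1b_1\le\frac{(a_1-b_1)^2}{4}=\frac{(a_2b_2)^2}{4a_3^4}\le\frac{\rho^2}{16a_3^4},$$

so $\rho>16a_3^5$. For small $t>0$, the point with $a_3=t$ and all other coordinates zero therefore has distance at least $t^{5/2}$ from $M$, while $\phi=t^N$. No Hölder exponent larger than $5/(2N)$ is valid.

## 5. Tangency formulas.

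Let $T^b_M(0)$ and $T^i_M(0)$ denote the contingent and intermediate cones to $M$ at $0$. They consist of the vectors $h$ for which the lower limit, respectively the limit, of $\operatorname{dist}(th,M)/t$ as $t\downarrow0$ is zero. Whenever $\operatorname{dist}(\cdot,M)\asymp r$, both cones can be computed with $r(th)$ in place of the distance.

For polyhedral sets this gives an explicit formula. Formulas of this type are known under 2-regularity assumptions [2, 8]. The following one also applies when singular triples are present.

**PROPOSITION 5.1.** *Let $K\subset\mathbb R^m$ be a polyhedral convex cone, and let $g$ be $C^2$ near $0\in\mathbb R^n$ with $g(0)=0$. Suppose that $A=g'(0)$ and $B=g''(0)$ satisfy condition (a) of Theorem 4.4. Then*

$$T^b_M(0)=T^i_M(0)=\{h:Ah\in K,\ B(h,h)\in K+AX\}.$$

*Proof.* Let $x_k\in M$, $t_k\downarrow0$ and $x_k/t_k\to h$. Then

$$Ah=\lim_kg(x_k)/t_k\in K,\qquad\tfrac12B(h,h)=\lim_k(g(x_k)-Ax_k)/t_k^2\in K+AX,$$

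because both cones are closed.

Conversely, let $h$ belong to the set on the right, and choose $w$ with $Aw+\frac12B(h,h)\in K$. Then

$$g(th+t^2w)=tAh+t^2\big(Aw+\tfrac12B(h,h)\big)+o(t^2),$$

so $\phi(th+t^2w)=o(t^2)$. Theorem 4.4 gives $\operatorname{dist}(th+t^2w,M)=o(t)$, and hence $h\in T^i_M(0)$. Since $T^i_M(0)\subset T^b_M(0)$, the three sets coincide. □
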